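# Lattices of Spurious Groups and the Failure of Heredity in GASH-ANOVA

Claude

*Autonomous unpublished manuscript*

## Abstract

In a two-way layout with interactions, one often wants to sort the levels of a factor into a few groups that behave alike. GASH-ANOVA does this with an infinity norm penalty that is also meant to enforce heredity. This paper asks how many large groups the procedure forms, and where it puts them. We study balanced designs with normal errors in which one factor has a growing number of independently drawn levels and the other has a fixed number $b\ge3$. A group is large if it holds a non-vanishing fraction of the levels. Unless the large groups all lie on one line of a special form, their number is unbounded and their limiting locations form a coset of an additive group. This coset is a body-centred cubic lattice or a dense set, and is always dense when $b\ge4$. A positive fraction of all pairs of levels then violate heredity. These results hold with or without adaptive weights and for every choice of the tuning parameter. The effect can occur when the truth consists of two well separated classes. Two large groups in general position also force unboundedly many under every other polyhedral norm that is not a linear image of the $L_1$ norm.

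# 1 Introduction

Suppose a continuous response is observed at each combination of two categorical factors. When a factor has many levels, such as varieties in a field trial, a useful summary is a short list of groups of equivalent levels. CAS-ANOVA (Bondell and Reich, 2009) produces such groups in the additive model by penalizing pairwise differences. GASH-ANOVA (Post and Bondell, 2013) extends this to the interaction model. For each pair of levels it penalizes the largest, in absolute value, of the main effect difference and the interaction differences. Post and Bondell establish an oracle property for a fixed number of levels. They also state that the fit obeys heredity with probability one, so that levels with equal main effects have equal interactions. A penalty of the same type is used in conjoint analysis (Egami and Imai, 2019).

Overlapping group penalties do induce heredity when the groups consist of coefficients (Zhao, Rocha and Yu, 2009; Jenatton, Audibert and Bach, 2011; Bien, Taylor and Tibshirani, 2013; Haris, Witten and Simon, 2016). Penalties on differences of vectors have mainly been studied under the name convex clustering (Hocking et al., 2011). Radchenko and Mukherjee (2017) give large sample theory for the $L_1$ norm. For the Euclidean norm, Jiang, Vavasis and Zhai (2020) show that the central parts of well separated normal components are recovered, and Dunlap and Mourrat (2024) characterize the population solution and show that nearby balls cannot be separated. Sun, Toh and Yuan (2021) prove exact recovery for general weights when there are sufficiently wide gaps between the clusters.

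These results leave out a feature that arises when an infinity norm is applied to differences. The infinity norm creates ties among the entries of a vector. A level can be tied in different ways to several groups, and enough ties fix its position completely. Many levels can be caught at the same position. They then form a new group, which catches further levels.

This paper shows that, apart from one degenerate arrangement, the process never stops, and determines its outcome. We work with many independently drawn levels of one factor and at least three levels of the other. The large groups then either lie on a single diagonal line, defined below, or fill out a translate of an additive subgroup of $\mathbb R^b$. In the second case arbitrarily many of them share one main effect, so heredity fails for a positive fraction of the pairs of levels. To our knowledge neither effect has been described for GASH-ANOVA or for convex clustering.

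Section 2 gives notation and reviews the procedure. Section 3 treats heredity in a fixed design and describes how new groups arise. The main results are in section 4, and section 5 considers other norms. An example is worked in section 6, and section 7 is a discussion. The main proofs are in the appendix.

# 2 Notation and GASH-ANOVA

## 2.1 Notation

Factors A and B have $a$ and $b$ levels. Each cell has $n\ge1$ observations with independent $N(0,\sigma^2)$ errors, where $\sigma>0$. We use reference level coding: the cell means are $m_{ij}=\mu+\alpha_i+\beta_j+\gamma_{ij}$, and every effect with a subscript equal to one is zero. The *profile* of level $i$ of factor A is
$$u_i=(m_{i1},\ m_{i2}-m_{i1},\dots,m_{ib}-m_{i1})^T .$$
The vectors of differences used by Post and Bondell are then
$$\phi_{\alpha,ik}=u_k-u_i=(\alpha_k-\alpha_i,\ \gamma_{k2}-\gamma_{i2},\dots,\gamma_{kb}-\gamma_{ib})^T,$$
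and the corresponding vectors $\phi_{\beta,jl}$ for factor B.

Let $Y_i$ be the ordinary least squares (OLS) estimate of $u_i$. Up to a constant, the residual sum of squares is $\frac12\sum_i(u_i-Y_i)^TH(u_i-Y_i)$, where $H$ is positive definite and depends only on $b$ and $n$. We write $|\cdot|$ for the Euclidean norm, $e_j$ for the coordinate vectors and $\partial$ for the subdifferential.

## 2.2 GASH-ANOVA

For a norm $N$ on $\mathbb R^b$ and a seminorm $R$, consider
$$\hat u=\operatorname*{argmin}_u\Big\{\frac12\sum_i(u_i-Y_i)^TH(u_i-Y_i)+\lambda\sum_{i<k}w_{ik}N(u_i-u_k)+\lambda R(u)\Big\},\tag{1}$$
where $w_{ik}=N(Y_i-Y_k)^{-\kappa}$ and $\kappa\in\{0,1\}$. GASH-ANOVA is the case
$$N=\|\cdot\|_\infty,\qquad R(u)=\sum_{j<l}\|\hat\phi_{\beta,jl,OLS}\|_\infty^{-\kappa}\,\|\phi_{\beta,jl}\|_\infty .$$
Here $\kappa=1$ gives the adaptive procedure, and $\kappa=0$ gives the unweighted version proposed for unreplicated designs. Statements about GASH-ANOVA below cover both.

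A *group* is a maximal set of levels of A with a common fitted profile, which we call its *centre*. Let $Z_\varepsilon$ be the set of centres of groups with at least $\varepsilon a$ levels. It depends on $a$, $\lambda$ and the data. A pair of levels of A *violates heredity* if $\hat\alpha_i=\hat\alpha_k$ but $\hat u_i\ne\hat u_k$, and similarly for B.

A *diagonal line* is a set $p+\mathbb Rs$ with $s\in\{-1,1\}^b$. Between two profiles on such a line, the main effect difference and all interaction differences have the same absolute value.

# 3 Heredity and Pinned Points

## 3.1 Heredity in a Fixed Design

Ties in different terms of the penalty can combine. The terms $\phi_{\alpha,12}$, $\phi_{\beta,12}$ and $\phi_{\alpha,13}$ can impose, in turn,
$$\alpha_2=\gamma_{22},\qquad \gamma_{22}=-\gamma_{32},\qquad -\gamma_{32}=\alpha_3 .\tag{2}$$
Together these equate two main effects while their interactions have opposite signs.

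**Theorem 1:** Fix $a,b\ge2$, $\lambda>0$ and any true cell means.

a) GASH-ANOVA obeys heredity for both factors with probability one if and only if $a=b=2$.

b) The unweighted procedure with Euclidean norms in place of the infinity norms obeys heredity with probability one for all $a$ and $b$.

The probability of failure in part a) may be small. With many levels, a second mechanism can make it tend to one.

## 3.2 Pinned Points

Let $N$ be polyhedral, meaning that its unit ball is a polytope. We say that $z$ is *pinned* by a set $Z\subset\mathbb R^b$ if the vectors
$$g-g',\qquad g,g'\in\partial N(z-p),\quad p\in Z,$$
span $\mathbb R^b$. Write $\operatorname{pin}(Z)$ for the set of pinned points. It contains $Z$, and it is finite when $Z$ is finite. For finite $Z$ these points are the vertices of the regions on which $\sum_{p\in Z}N(\cdot-p)$ is affine. Those regions are familiar in location theory (Durier and Michelot, 1985).

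We use two ways of finding pinned points.

**(P1)** If $v$ is a vertex of the unit ball and $t\mapsto N(p+tv-q)$ has a kink at $t_0$, then $p+t_0v$ is pinned by $\{p,q\}$. Indeed, the span of the differences in $\partial N(t_0v)$ contains $v^\perp$, and the kink supplies a difference that is not orthogonal to $v$.

**(P2)** If $\Gamma$ and $\Gamma'$ are cones over facets of the unit ball, every vertex of $(p+\Gamma)\cap(q+\Gamma')$ is pinned by $\{p,q\}$. Indeed, such a cone has the form $\{x:(g-g')^Tx\ge0\text{ for all }g'\}$, with $g,g'$ vertices of the dual ball. The constraints active at a vertex span $\mathbb R^b$, and each is a difference of subgradients.

For the infinity norm, (P1) says that for each $s\in\{-1,1\}^b$ the pair $\{p,q\}$ pins
$$p+ts,\qquad t=\tfrac12\Big\{\max_j s_j(q_j-p_j)+\min_j s_j(q_j-p_j)\Big\}.\tag{3}$$

# 4 Asymptotic Properties

We now add levels of factor A one at a time, under the following conditions.

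**(A)** The quantities $b\ge3$, $n$ and $\sigma$ are fixed. The true profiles are independent draws from a distribution with finite second moment, and are independent of the errors.

**(R)** $R(u)\le L_a\sum_i|u_i|$ for all $u$, where $L_a/a\to0$ almost surely.

GASH-ANOVA satisfies (R) with bounded $L_a$. This is because $\|\phi_{\beta,jl}\|_\infty\le2\sum_i|u_i|$, and the weight of this term is at most $|\hat\beta_{j,OLS}-\hat\beta_{l,OLS}|^{-\kappa}$, which does not change with $a$.

The first result says that every point pinned by large groups is exactly the centre of a large group.

**Proposition 1:** Assume (A) and (R), and let $N$ be polyhedral. For each $\varepsilon>0$ there is a nonrandom $\delta>0$ such that, almost surely, for all sufficiently large $a$,
$$\operatorname{pin}(Z_\varepsilon)\subset Z_\delta\qquad\text{simultaneously for all }\lambda\ge0 .$$

Since the statement is simultaneous in $\lambda$, it covers the constrained form of the procedure and any tuning rule, including BIC and cross-validation. Applying it repeatedly gives the following.

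**Theorem 2:** Assume (A) and fit GASH-ANOVA. For each $\varepsilon>0$ and integer $J\ge2$ there is a nonrandom $\delta>0$ such that the following holds almost surely, for all sufficiently large $a$ and simultaneously for all $\lambda\ge0$. If $Z_\varepsilon$ is not contained in a diagonal line, then

a) $Z_\delta$ contains a complete grid $x+h\{1,\dots,J\}^b$ for some $x\in\mathbb R^b$ and $h>0$;

b) at least $J^{b-1}$ distinct groups, each with at least $\delta a$ levels, have the same fitted main effect. In particular, at least $\delta^2a^2$ pairs of levels violate heredity.

To describe all the large groups at once, take any increasing sequence of values of $a$ and any tuning parameters $\lambda_a$. Both may depend on the data. Let $Z_\infty$ be the set of points $z$ for which there are $\varepsilon>0$ and centres $z_a\in Z_\varepsilon$, for all large $a$ in the sequence, with $z_a\to z$.

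**Theorem 3:** Assume (A) and fit GASH-ANOVA. Almost surely, for every such sequence, either $Z_\infty$ is contained in a diagonal line or
$$Z_\infty=z_0+\{x\in\mathbb R^b:\ x_j+x_l\in M\text{ and }x_j-x_l\in M\text{ for all }j\ne l\}\tag{4}$$
for some $z_0$ and some nonzero countable additive subgroup $M$ of $\mathbb R$. In the second case:

a) if $b=3$, then $Z_\infty$ is a translated body-centred cubic lattice or is dense in $\mathbb R^3$;

b) if $b\ge4$, then $M=2M$, and $Z_\infty=z_0+M^b$ is dense in $\mathbb R^b$.

Thus no tuning rule yields finitely many large groups in the limit, unless they all lie on a diagonal line. The additive structure in (4) comes from the penalty, since (A) assumes nothing of the kind about the truth.

The second case occurs in the setting for which the procedure is intended. Consider the following *class model*, a special case of (A). A true profile equals $\theta_\nu$ with probability $\pi_\nu>0$, where $\theta_1,\dots,\theta_K$ are distinct and $K\ge2$. With the remaining probability, which may be zero, it is drawn from a fixed nondegenerate normal distribution.

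**Theorem 4:** Assume the class model and (R). Let $N$ be any norm, let $\zeta>0$, and put $\lambda=\tau/a$. For every sufficiently small $\tau>0$ there is $\sigma_0>0$ such that the following holds when $\sigma<\sigma_0$. Almost surely, for all large $a$, there are $K$ distinct groups such that the $\nu$th has its centre within $\zeta$ of $\theta_\nu$ and contains at least a fraction $1-\zeta$ of the levels of class $\nu$.

Suppose the $\theta_\nu$ do not lie on a diagonal line. For small $\zeta$ neither do these centres or their limit points. The conclusions of Theorem 2 then hold for GASH-ANOVA, and (4) holds along any subsequence on which the $K$ centres converge. Recovering the true classes is therefore enough to produce the spurious ones.

# 5 Other Group Norms

A polyhedral norm makes (1) a quadratic program when $R$ is also polyhedral, so one might hope to repair the procedure with a different polyhedral norm. The next result leaves only the *linear images of the $L_1$ norm*, that is, norms $\|Tx\|_1$ with $T$ an invertible $b\times b$ matrix.

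**Theorem 5:** Assume (A) and (R).

a) Let $N$ be polyhedral and not a linear image of the $L_1$ norm. For each $\varepsilon>0$ and $J$ there is a nonrandom $\delta>0$ such that, almost surely, for all large $a$ and all $\lambda\ge0$, the following holds. If $Z_\varepsilon$ contains points $p,q$ with $N$ differentiable at $q-p$, then $Z_\delta$ has at least $J$ points.

For the remaining parts, assume the class model with $\kappa=0$ and $\lambda=\tau/a$, where first $\tau$ and then $\sigma$ are sufficiently small.

b) If $N$ is differentiable away from the origin, then almost surely the largest group other than the $K$ groups of Theorem 4 has $o(a)$ levels.

c) If $N(u_i-u_k)=\sum_j|m_{ij}-m_{kj}|$ and $R=0$, then for each $\varepsilon>0$, almost surely $Z_\varepsilon$ has at most $K^b$ points for all large $a$.

The differentiability condition in a) fails only within a finite union of hyperplanes. Part a) includes the infinity norm under sum-to-zero coding, whose unit ball is a prism and hence not a cross-polytope when $b\ge3$.

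Theorem 4 and parts b) and c) are included for comparison and use familiar ideas. For the unweighted Euclidean case, Theorem 4 is essentially due to Jiang, Vavasis and Zhai (2020). Part b) uses the bounding ball argument of Nguyen and Mamitsuka (2021) and Dunlap and Mourrat (2024).

# 6 Example

Let $b=3$, and suppose GASH-ANOVA has found large groups with centres $p=(0,0,0)$ and $q=(8,4,2)$. Applying (3) from each end gives the eight points in table 1. By Proposition 1, each is also the centre of a large group once $a$ is large. The first coordinate determines the main effect, so each row of the table is a violation of heredity.

**Table 1:** Centres forced by $(0,0,0)$ and $(8,4,2)$ in one round

| Main effect relative to $p$ | First centre | Second centre |
|---|---|---|
| 2 | $(2,-2,2)$ | $(2,-2,-2)$ |
| 3 | $(3,3,-3)$ | $(3,-1,-3)$ |
| 5 | $(5,5,5)$ | $(5,1,5)$ |
| 6 | $(6,6,0)$ | $(6,6,4)$ |

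The regions that feed these groups are not small. Take $\kappa=0$ and $\lambda=\tau/a$, and let each original group hold a fraction $\pi$ of the levels. Their contribution to the subdifferential of the penalty for another level at $z$ is
$$\tau\pi\{\partial N(z-p)+\partial N(z-q)\}.$$
At $p$ or $q$ this is an octahedron of volume $\frac43(\tau\pi)^3$. At each point in the table it is a triangular prism of volume $(\tau\pi)^3$. The eight prisms together have three times the volume of the two octahedra. How many levels they catch depends on the density of the OLS profiles in the corresponding regions.

# 7 Discussion

We have shown that, with many independently drawn levels and $b\ge3$, the large groups formed by GASH-ANOVA either lie on a diagonal line or reproduce without limit. In the second case heredity fails for a positive fraction of pairs. This does not conflict with the oracle property, which fixes the levels and lets the replication grow. The unweighted Euclidean version obeys heredity, and finds exactly $K$ large groups in the well separated class model. Euclidean penalties on differences are already used by Goplerud, Imai and Pashley (2022), and our results give a reason to prefer them.

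The results are asymptotic. The constant $\delta$ can be very small, particularly for groups formed after many rounds or fed only by the tails of the errors, so a data set of moderate size may show few of these groups. We have not determined which subgroups $M$ arise from a given distribution of profiles, and Theorems 1b and 5b are proved only without adaptive weights.

# 8 Appendix

### Proof of Theorem 1

Stack the profiles, so that the loss is $\frac12(u-Y)^TG(u-Y)$ with $G$ positive definite. The vector $Y$ has a positive density on $\mathbb R^{ab}$.

**Proof of a):** Write the penalty as $\lambda\sum_ew_e(Y)P_e(u)$, where $e$ runs over the pairs of levels of both factors and $P_e=\|\phi_e\|_\infty$.

**Case (i): the design is larger than $2\times2$.** By symmetry take $a\ge3$. Let $u^*$ have $\alpha_2=\alpha_3=\gamma_{22}=T>0$, $\gamma_{32}=-T$, and all other parameters zero. Let $g_e$ be the average of the vertices of $\partial P_e(u^*)$. It does not depend on $T$, and it is zero if $\phi_e(u^*)=0$.

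Define the subspace $\mathcal L$ by requiring $\mathcal L^\perp$ to be the span of the sets $\partial P_e(u^*)-g_e$. The sum of these sets is a neighbourhood of zero in $\mathcal L^\perp$. For small $d\in\mathcal L$ we have $\partial P_e(u^*+d)=\partial P_e(u^*)$ for every $e$. Hence $u^*+d$ satisfies (2) with nonzero values, and violates heredity.

Consider the map $y\mapsto u^*+\lambda G^{-1}\sum w_e(y)g_e$, summing over the terms with $\phi_e(u^*)\neq0$. For large $T$, their weights are continuous and at most one on a neighbourhood of the ball about $u^*$ of radius $\lambda\sum|G^{-1}g_e|$. Brouwer's theorem gives a fixed point $y^*$ in this ball.

Since $\mathbb R^{ab}=G\mathcal L\oplus\mathcal L^\perp$, for $Y$ near $y^*$ we can write
$$G(Y-u^*)-\lambda\sum w_e(Y)g_e=Gd+\omega,$$
with $d\in\mathcal L$ and $\omega\in\mathcal L^\perp$ both small. All weights are bounded below near $y^*$ and are finite almost surely. Therefore $\omega\in\lambda\sum_ew_e(Y)\{\partial P_e(u^*)-g_e\}$ when $Y$ is close enough to $y^*$. This is the optimality condition for $\hat u=u^*+d$.

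**Case (ii): $a=b=2$.** The penalty is $\lambda w_1\max(|\alpha_2|,|\gamma_{22}|)+\lambda w_2\max(|\beta_2|,|\gamma_{22}|)$. Suppose $\hat\alpha_2=0\ne\hat\gamma_{22}$. Near $\hat u$ the penalty is linear on a subspace containing $\hat u$, which is either the whole space or one of $\{\beta_2=\pm\gamma_{22}\}$. Hence
$$\hat u=\Pi Y-\lambda\{w_1(Y)c_1+w_2(Y)c_2\},$$
where $\Pi$ is the $G$-orthogonal projection on that subspace and $(\Pi,c_1,c_2)$ comes from a finite list.

Along a ray $Y=sy$, the $\alpha_2$ coordinate of this expression has the form $sA(y)-s^{-\kappa}B(y)$. The linear form $A$ is nonzero because the subspace contains the $\alpha_2$ axis. For almost every ray there is thus at most one zero with $s>0$, and the event has probability zero. Factor B is treated in the same way.

**Proof of b):** This adapts the usual argument for groups of coefficients. Fix a set $S$ of levels, $i\in S$ and $k\notin S$. Consider the event that $S$ is a group and $\hat\alpha_i=\hat\alpha_k$. Let $d$ be the direction that adds $e_1$ to every profile in $S$. On this event the penalty is differentiable along $d$ at $\hat u$, since the only terms that change involve nonzero differences.

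Write $Y=Y_0+s\omega$, where $Y_0$ lies in the hyperplane $\{\alpha_i=\alpha_k\}$ and $\omega\ne0$ is a fixed vector $G$-orthogonal to it. On the event, $\hat u$ minimizes the criterion over the hyperplane, so it is determined by $Y_0$. Since $d^TG\omega\ne0$, stationarity along $d$ then determines $s$. By Fubini's theorem the event has probability zero. There are finitely many such events for each factor. ∎

### Preliminary bounds

Under (A), the $Y_i$ are independent with a common distribution $F$ that has a finite second moment and a bounded, continuous, positive density $f$. Let $F_a$ be their empirical distribution. By the Vapnik–Chervonenkis theorem,
$$\Delta_a=\sup_B|F_a(B)-F(B)|\to0\quad\text{almost surely},$$
where $B$ ranges over Euclidean balls and slabs. The same holds if a fixed set is removed from each $B$. Below, $c$ and $C$ are positive nonrandom constants that may change from line to line.

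**Lemma 1:** For a fixed measurable $\Psi$ with $0\le\Psi(y,y')\le C(1+|y-y'|^{-1})$, almost surely
$$\max_{i\le a}\Big|\frac1a\sum_{k\ne i}\Psi(Y_i,Y_k)-\int\Psi(Y_i,y)f(y)\,dy\Big|\to0 .$$

**Proof:** As $b\ge3$, the probability that two of the first $2^{m+1}$ points lie within $2^{-3m/4}$ of each other is at most $C2^{-m/4}$. By the Borel–Cantelli lemma, all the summands are eventually at most $Ca^{3/4}$, so we may truncate $\Psi$ at that level.

Also $\sup_y\int\Psi(y,y')^2f(y')\,dy'<\infty$, so truncation changes the integral by $O(a^{-3/4})$. Given $Y_i$, Bernstein's inequality bounds the probability of any fixed deviation by $2\exp(-ca^{1/4})$ for large $a$. This is summable over $i\le a$ and $a$. ∎

For $0<\eta<1$ put $w_\eta(y,y')=\max\{N(y-y'),\eta\}^{-\kappa}$. Almost surely, for each rational $\eta$ and all large $a$,
$$\max_i\frac1a\sum_{k\ne i}w_{ik}\le C,\qquad \max_i\frac1a\sum_{k\ne i}\{w_{ik}-w_\eta(Y_i,Y_k)\}\le C\eta,\qquad \sup_y\frac1a\sum_kw_\eta(y,Y_k)\le C,\tag{5}$$
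with $C$ free of $\eta$. This is trivial for $\kappa=0$. For $\kappa=1$, the first two bounds follow from Lemma 1 and the boundedness of $f$. For the third, use the equivalence of norms and
$$1/\max(|x|,\eta)=\int_0^{1/\eta}I[|x|<1/s]\,ds,$$
which bound the left side by $C(1+\Delta_a/\eta)$.

Finally, the optimality conditions for (1) are
$$H(Y_i-\hat u_i)=\lambda\sum_{k\ne i}w_{ik}g_{ik}+\lambda\xi_i,\qquad g_{ik}=-g_{ki}\in\partial N(\hat u_i-\hat u_k),\tag{6}$$
where $(\xi_i)\in\partial R(\hat u)$, so that $|\xi_i|\le L_a$.

### Proof of Proposition 1

Constants may depend on $\varepsilon$, $F$, $N$ and $H$. Neither they nor the meaning of "large $a$" depend on $\lambda$.

A single point $p$ pins only itself, since differences in $\partial N(z-p)$ are orthogonal to $z-p$. We may therefore assume that $Z_\varepsilon$ contains distinct points $p$ and $q$, with groups $S$ and $S'$. Put $\tau=\lambda a$.

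**Step 1: the centres are bounded.** Multiplying (6) by $\hat u_i$ and summing gives $\sum\hat u_i^TH(Y_i-\hat u_i)\ge0$. Thus $\sum|\hat u_i|^2\le C\sum|Y_i|^2\le Ca$, and all points of $Z_\varepsilon$ have norm at most $C$. By Markov's inequality, every group with at least $\varepsilon a$ levels has at least $\varepsilon a/2$ members with $|Y_k|\le C$. Call these members *typical*.

**Step 2: $\tau\ge c$.** By (5), (6) and (R), $|Y_i-p|\le C\tau$ for all $i\in S$. Hence $\varepsilon\le C\tau^b+\Delta_a$.

**Step 3: $\tau\le C$.** Let $r=N(q-p)$ and $\psi(x)=(x-p)\min\{1,r/N(x-p)\}$, with $\psi(p)=0$. This radial retraction has the standard property
$$g^T\{\psi(x)-\psi(y)\}\ge0\qquad\text{for all }g\in\partial N(x-y).$$
To check it, take $p=0$ and $N(x)\ge N(y)$. Then $\psi(x)=sx$ and $\psi(y)=ty$, with $0<s\le t$ and $tN(y)\le sN(x)$. Therefore
$$g^T(sx-ty)\ge sN(x-y)-(t-s)N(y)\ge s\{N(x-y)-N(x)+N(y)\}\ge0 .$$

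Multiply (6) by $\psi(\hat u_i)$, sum over $i$, and discard all pairs except those in $S\times S'$. Since $|\psi|\le Cr$,
$$\lambda r\sum_{i\in S,\,k\in S'}w_{ik}\le Cr\sum_i|Y_i-\hat u_i|+Cr\lambda aL_a .$$
The typical members make the sum on the left at least $ca^2$. By Step 1, the sum on the right is at most $Ca$. Thus $c\tau\le C+C\tau L_a/a$, and (R) gives $\tau\le C$.

**Step 4: a pinned point catches every level in a ball.** Let $z\in\operatorname{pin}(Z_\varepsilon)$. Choose $p_1,\dots,p_b\in Z_\varepsilon$, not necessarily distinct, and a basis $\rho_1,\dots,\rho_b$ in which $\rho_l$ is a difference of two vertices of $\partial N(z-p_l)$. Only finitely many such bases exist, and $\rho_l^Tz=\rho_l^Tp_l$. Hence $|z|\le C$.

Let $g_k$ be the average of the vertices of $\partial N(z-\hat u_k)$. There is $c_0>0$, depending only on $N$, such that
$$g_k+\sum_{l:\,p_l=\hat u_k}t_l\rho_l\in\partial N(z-\hat u_k)\qquad\text{whenever all }|t_l|\le c_0 .\tag{7}$$

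Define $V(y)=a^{-1}\sum_kw_\eta(y,Y_k)g_k$. By (5), $|V|\le C$, and $V$ has Lipschitz constant at most $C\eta^{-2}$. Brouwer's theorem gives a point
$$y^*=z+\tau H^{-1}V(y^*),$$
and $|y^*|\le C$ with $C$ free of $\eta$.

Take any level $i$ with $|Y_i-y^*|\le\eta^3$. Let $\xi$ be a subgradient of $R$ in its $i$th argument at $z$, with the other profiles held at their fitted values, so that $|\xi|\le L_a$. Put
$$\begin{aligned}d&=H(Y_i-z)-\lambda\sum_{k\ne i}w_{ik}g_k-\lambda\xi\\&=H(Y_i-y^*)+\tau\{V(y^*)-V(Y_i)\}+\tau\Big\{V(Y_i)-\frac1a\sum_{k\ne i}w_{ik}g_k\Big\}-\lambda\xi .\end{aligned}$$
By (5), (R) and Step 3, $|d|\le C\eta$ for large $a$. On the other hand, Step 2 and the typical members give
$$A_l:=\lambda\sum_{k\ne i:\ \hat u_k=p_l}w_{ik}\ge c,$$
with $c$ free of $\eta$.

Now fix a rational $\eta$ small enough that these bounds force $d=\sum_lA_lt_l\rho_l$ with all $|t_l|\le c_0$. By (7),
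$$H(Y_i-z)\in\lambda\sum_{k\ne i}w_{ik}\,\partial N(z-\hat u_k)+\lambda\xi .$$
So $z$ minimizes (1) over $u_i$ when the other profiles are held at their fitted values. That minimizer is unique, and hence $\hat u_i=z$.

The ball of radius $\eta^3$ about $y^*$ has probability bounded below, because $f$ is continuous and positive and $|y^*|\le C$. Since $\Delta_a\to0$, it contains at least $\delta a$ of the $Y_i$ for a fixed $\delta\in(0,\varepsilon]$. ∎

### Proof of Theorem 2

Write $\operatorname{pin}^m$ for $m$ rounds of pinning.

**Lemma 2:** Let $N=\|\cdot\|_\infty$ and $b\ge3$, and suppose $Z$ is not contained in a diagonal line. There are $x$ and $h>0$ such that, for every $k\in\mathbb Z^b$, $x+hk\in\operatorname{pin}^m(Z)$ with $m=2+4\|k\|_1$.

**Proof:** If $s\ne\pm s'$ are sign vectors and $tt'\ne0$, then $ts-t's'$ is not a multiple of a sign vector. It follows that $Z$ contains two points whose difference is not such a multiple. Pinning commutes with translations, scalings and signed permutations of the coordinates. We may thus take these points to be $0$ and $q$, with $q_1\ge\dots\ge q_b\ge0$ and $q_1>q_b$. Let $r$ be the number of coordinates equal to $q_1$.

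If $r\le b-2$, apply (3) with $s_1=\dots=s_r=1$ and $s_{r+1}=-1$. Then $t=(q_1-q_{r+1})/2>0$ whatever the remaining signs are. Changing $s_b$ gives two points that differ in exactly one coordinate.

If $r=b-1$, the choices $s=(1,\dots,1,\pm1)$ give two points with difference $(q_b,\dots,q_b,q_1)$, to which the first case applies.

After two rounds and a rescaling we therefore have a pair $y\pm e_j$. Call such a pair a *$j$-segment*. Applied to it, (3) gives all the points $y+\sum_{i\ne j}s_ie_i$.

Given $l\ne j$, choose $l'\notin\{j,l\}$. The new points include the $l'$-segments with midpoints $y+\sum_{i\ne j,l'}s_ie_i$. A second round gives all the points
$$y+\sum_{i\ne j,l'}s_ie_i+\sum_{i\ne l'}s_i'e_i ,$$
and these include $y\pm e_j\pm2e_l$.

So if $x$ is an endpoint of a $j$-segment, two rounds produce $x\pm2e_l$ for every $l\ne j$. Now $x$ is also an endpoint of an $l$-segment, and two more rounds produce $x\pm2e_j$. Each of these $2b$ neighbours is again an endpoint of a segment, so induction on $\|k\|_1$ finishes the proof. ∎

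Apply Proposition 1 successively $m=2+4bJ$ times to obtain $\operatorname{pin}^m(Z_\varepsilon)\subset Z_\delta$. Lemma 2 gives a). Part b) follows by fixing the first coordinate in the grid. ∎

### Proof of Theorem 3

Work on the event that Proposition 1 holds for every rational $\varepsilon$, and write $Z=Z_\infty$. Each $\varepsilon$ contributes at most $1/\varepsilon$ points, so $Z$ is countable.

**Step 1: $\operatorname{pin}(Z)=Z$.** Let $z$ be pinned by $p_1,\dots,p_b\in Z$. Choose a common $\varepsilon$ and $p_{l,a}\in Z_\varepsilon$ with $p_{l,a}\to p_l$. The set $\sum_l\partial N(z-p_l)$ has an interior point $g$. Hence $\Phi(x)=\sum_lN(x-p_l)-g^Tx$ satisfies $\Phi(x)\ge\Phi(z)+\chi|x-z|$ for some $\chi>0$.

Define $\Phi_a$ in the same way from the $p_{l,a}$. It converges uniformly to $\Phi$, so its minimizers form a nonempty polytope that shrinks to $z$. Let $z_a$ be a vertex of this polytope. If $z_a$ were not pinned by the $p_{l,a}$, some direction would be orthogonal to all the differences of subgradients at $z_a$. Then $\Phi_a$ would be affine, hence constant, on a short segment centred at $z_a$, which is impossible at a vertex. By Proposition 1, $z_a\in Z_\delta$, and so $z\in Z$.

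From now on suppose $Z$ is not contained in a diagonal line. By Step 1 and Lemma 2, it contains a translate of $h\mathbb Z^b$. Call the vectors $\pm e_j\pm e_l$, $j\ne l$, *roots*, and put $M_\rho=\{\rho^Tp:p\in Z\}$.

**Step 2: if the roots $\rho$ with $\rho^Tz\in M_\rho$ span $\mathbb R^b$, then $z\in Z$.** Suppose $\rho^Tz=\rho^Tp$ with $p\in Z$, and let $d=z-p$. Up to sign, $\rho=s_je_j-s_le_l$ with $s_jd_j=s_ld_l\ge0$. Complete $s$ to a sign vector with $s_id_i\le0$ in the other coordinates.

For any $T$, the set $Z$ has a point $q$ with $\|q-(p-Ts)\|_\infty\le h$. Rule (3) then gives $p-ts\in Z$ for some $t\ge T-h$. For large $t$, the entries of $z-(p-ts)$ have absolute values $t+s_id_i$, and the maximum is attained at both $j$ and $l$. So $\rho$ is a difference of subgradients of $N$ at $z-(p-ts)$. As these roots span, $z$ is pinned by $Z$.

**Step 3: the group structure.** The way addition arises here from intersecting hyperplanes of fixed directions parallels the planar origami constructions of Buhler et al. (2012).

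Translate so that $0\in Z$. If two roots satisfy $\rho^T\rho'=1$, then $\rho''=\rho'-\rho$ is a root independent of $\rho$. Extend $\rho,\rho''$ to a basis of roots. Given $m\in M_\rho$ and $m''\in M_{\rho''}$, let $z$ have inner products $m,m'',0,\dots,0$ with this basis. Step 2 gives $z\in Z$, and hence
$$M_\rho+M_{\rho''}\subset M_{\rho'} .\tag{8}$$
In particular $M_\rho\subset M_{\rho'}$, and by symmetry the two are equal.

Replacing either term of a root by a signed coordinate vector with a third index gives a root having inner product one with it. As $b\ge3$, such moves connect all roots. So all the $M_\rho$ equal one set $M$. It is symmetric because $M_{-\rho}=-M_\rho$, and closed under addition by (8). Thus $M$ is a nonzero countable subgroup. The definition of $M$ and Step 2 give (4).

A nonzero subgroup of $\mathbb R$ is dense or equals $2h'\mathbb Z$ for some $h'>0$. In the first case $Z\supset M^b$ is dense. In the second case with $b=3$, $Z$ is $h'$ times the set of integer vectors whose coordinates share a parity. This is the body-centred cubic lattice, which proves a).

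For $b\ge4$ and $m\in M$, apply Step 2 to $z=(m/2,m/2,0,\dots,0)^T$, using $e_1\pm e_2$ and the roots supported on coordinates $3,\dots,b$. Then $z\in Z$, so $m/2=(e_1+e_3)^Tz\in M$. Hence $M=2M$, and $M$ is dense. The conditions in (4) give $2x_j\in M$, so they reduce to $x\in M^b$. ∎

### Proof of Theorem 4

We may assume that $\zeta$ is smaller than one and than a quarter of every distance between the $\theta_\nu$. Let $B_\nu$ be the ball of radius $r<\zeta/2$ about $\theta_\nu$, and let $S=\{i:Y_i\in B_\nu\}$. Here the constants do not depend on $r$, $\tau$ or $\sigma$.

Given $r$, take $\sigma$ small enough that a level of class $\nu$ falls in $B_\nu$ with probability above $1-\zeta/2$, and that
$$f(y)\le Ce^{-c|y|^2}\qquad\text{for }y\notin\textstyle\bigcup_\nu B_\nu .\tag{9}$$
By the strong law and Lemma 1, eventually $S$ contains a fraction at least $1-\zeta$ of class $\nu$, $|S|\ge ca$, and
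$$\max_{i\in S}\frac1a\sum_{k\notin S}w_{ik}\le C.\tag{10}$$

Let $\bar u$ be the mean of the $\hat u_i$ over $S$, and put $D=\sum_{i\in S}|\hat u_i-\bar u|$. Multiply (6) by $\hat u_i-\bar u$ and sum over $S$. The left side is at most $\sum_{i\in S}(\hat u_i-\bar u)^TH(Y_i-\theta_\nu)\le CrD$.

On the right, the pairs within $S$ contribute at least $c\tau r^{-\kappa}D$. The terms $\xi_i$ contribute $o(1)D$. If $\kappa=1$, the other pairs contribute at least $-C\tau D$, by (10). If $\kappa=0$ their contribution is nonnegative, since convexity gives, for each $k\notin S$,
$$\sum_{i\in S}g_{ik}^T(\hat u_i-\bar u)\ge\sum_{i\in S}\{N(\hat u_i-\hat u_k)-N(\bar u-\hat u_k)\}\ge0 .$$

Thus $D>0$ implies $c\tau r^{-\kappa}\le Cr+\kappa C\tau+o(1)$. Given $\tau$, this is false for small $r$, so all of $S$ lies in one group.

Summing (6) over $S$ cancels the pairs within $S$. By (10), the centre of this group is then within $r+C\tau$ of $\theta_\nu$. Choose $\tau$ with $C\tau<\zeta/2$, then $r$, then $\sigma_0$. ∎

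### Proof of Theorem 5

**Lemma 3:** Let $N$ be polyhedral. Suppose a finite set $Z=\operatorname{pin}(Z)$ contains points $p,q$ with $N$ differentiable at $q-p$. Then $N$ is a linear image of the $L_1$ norm.

**Proof:** Take $p=0$ and $g=\nabla N(q)$. The facet cone $\Gamma=\{x:g^Tx=N(x)\}$ has $q$ in its interior. Write $x\preceq y$ when $y-x\in\Gamma$.

**Step 1: every vertex $v$ of the unit ball has $g^Tv=\pm1$.** Suppose $t\mapsto N(q+tv)$ has kinks at $t_1<t_2$. Take $p',q'\in Z$ with $q'-p'\in q+\mathbb Rv$. By (P1), we can slide $q'$ along $v$ until the difference is $q+t_2v$, and then slide $p'$ until it is $q+t_1v$. Both new points are in $Z$, and $p'$ has moved by $(t_2-t_1)v$. Repeating this contradicts finiteness. So there is a single kink, the slopes are $-1$ and $1$, and the slope at zero is $g^Tv$.

**Step 2: any $x,y\in Z$ have a supremum and an infimum in $(\mathbb R^b,\preceq)$, both in $Z$.** The map $z\mapsto x+y-z$ exchanges upper and lower bounds. So the supremum exists exactly when the infimum does, and then
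$$(x\vee y)+(x\wedge y)=x+y.\tag{11}$$
In that case both lie in $Z$, by (P2) applied to $\Gamma$ and $-\Gamma$.

Suppose $x,y$ have no supremum. The nonempty polyhedron $U=(x+\Gamma)\cap(y+\Gamma)$ has recession cone $\Gamma$, so it must have two distinct vertices $x',y'$. They belong to $Z$ by (P2). They are minimal in $U$, since $x'-d\in U$ with $d\in\Gamma$ puts both $x'\pm d$ in $U$.

An infimum of $x',y'$ would lie above $x$ and $y$, hence in $U$, and so would equal both $x'$ and $y'$. Thus $x',y'$ have no infimum, and therefore no supremum. Moreover $g^T(x'+y')>g^T(x+y)$, since $x\notin U$. Repeating the construction contradicts finiteness.

**Step 3: the vertices of the facet are linearly independent.** This is a finite version of the classical link between lattice orders and simplicial cones. By (11), $y$ is determined by $x$, $x\vee y$ and $x\wedge y$. A lattice with this cancellation property is distributive (Birkhoff, 1967, chapter II), so $Z$ is distributive.

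For each vertex $v$ of the facet, the polytope $\Gamma\cap(q-\Gamma)$ has an edge $[0,t_vv]$ with $t_v>0$. By (P2), $t_vv\in Z$. These points lie on distinct extreme rays of $\Gamma$, so any two have infimum zero. By distributivity, the suprema of two disjoint families of them have infimum zero. By (11) and induction, the supremum of a family is its sum.

Since $g^Tv=1$ on the facet, a linear dependence could be written as
$$y=\sum_{v\in A}c_vv=\sum_{v\in A'}c_vv,$$
with $A,A'$ disjoint and nonempty, and scaled so that $0<c_v\le t_v$. Then $y$ lies below both $\sum_At_vv$ and $\sum_{A'}t_vv$, so $y\preceq0$. This contradicts $g^Ty>0$.

The facet therefore has exactly $b$ independent vertices. By Step 1, the unit ball is the convex hull of these and their negatives. ∎

**Proof of a):** By Lemma 3, the finite sets $\operatorname{pin}^m(\{p,q\})$ increase strictly with $m$. Apply Proposition 1 successively $J$ times.

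**Proof of b):** Use the notation of the proof of Theorem 4. Let $S'$ be a group other than the $K$ found there, and put $s=|S'|/a$. Its members have $Y_i\notin\bigcup B_\nu$. In (6), the terms with $k\notin S'$ are the same for all $i\in S'$, because $N$ is differentiable away from zero. So these $Y_i$ lie in a ball of radius $C\tau(s+L_a/a)$. By (9) and the uniform convergence of $F_a$,
$$s\le C\tau^bs^b+o(1),$$
uniformly over such groups. Since $s\le1$, taking $C\tau^b<1/2$ gives $s=o(1)$.

**Proof of c):** In terms of cell means, (1) separates into one problem for each column $j$. Consider the levels sharing a fitted value in column $j$ that is not taken by any of the $K$ groups of Theorem 4. Suppose there are $sa$ of them. By the optimality conditions for that column, their observed cell means lie in an interval of length $C\tau s$. Their $Y_i$ therefore lie in a slab of width $C\tau s$, outside $\bigcup B_\nu$.

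By (9), $s\le C\tau s+o(1)$, so $s=o(1)$ uniformly when $\tau$ is small. Each of the $b$ fitted cell means of a group with at least $\varepsilon a$ levels thus takes one of at most $K$ values. ∎
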